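# Towards Benign Overfitting in Fixed Dimension by Bandwidth Tuning Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

For several translation-invariant kernels, minimum-norm interpolation of noisy labels is known to be inconsistent in fixed dimension, whatever the bandwidth. This has suggested that benign overfitting needs either a growing dimension or a specially designed kernel. We fix a kernel shape, allow only its bandwidth to depend on the sample size, and ask: (1) Which shapes can be made consistent? (2) How fast can the tuned interpolant converge? For (1), we give an exact criterion in every dimension $d\ge3$ for radial kernels with a regular spectral tail. Consistency is possible if and only if the spectral density is unbounded. For a nonnegative kernel, this means that the kernel is not integrable. The Cauchy and inverse multiquadric kernels therefore overfit benignly, while no Matérn kernel does. For (2), we determine the best rate for kernels with power-law tails over a range of Sobolev classes. In particular, inverse multiquadric interpolation with bandwidth $n^{-3/(d+2)}$ attains the minimax rate for targets with one derivative, with no logarithmic loss.

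## 1 Introduction

A model can fit noisy labels exactly and still predict well. For minimum-norm interpolation, this is best understood in high dimension, where many weak features absorb the noise and act like a ridge penalty [1, 8].

In fixed dimension, the results for standard kernels are negative. Rakhlin and Zhai [14] proved that Laplace kernel interpolation is inconsistent for every bandwidth. Similar conclusions followed for some Sobolev kernels [4], for periodic kernels on a grid [2], and, under a Gaussian universality ansatz, for the Gaussian kernel [9]. These results share one explanation. A wide kernel spreads each noisy label over its neighborhood, and a narrow kernel predicts zero between the samples. Haas et al. [6] avoid both failures by adding a separate spike to a smooth kernel.

It has remained open whether one of the two failures must occur for every ordinary translation-invariant kernel under random design. We show that it need not. A kernel with a heavy tail can be narrow enough to isolate the noise and still average over distant samples.

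### 1.1 Our contributions

We study the minimum-norm interpolant of $n$ noisy samples in $\mathbb R^d$ with the kernel $\psi((x-x')/h)$. The shape $\psi$ and the dimension $d\ge3$ are fixed.

> **Q1:** For which $\psi$ does some bandwidth sequence $h_n$ give consistency?
>
> **Q2:** What is the best rate that tuning $h$ can deliver?

**A risk bound for small bandwidths.** Section 3 shows that when $nh^d$ is below a constant, the interpolant satisfies an oracle inequality of the kind known for ridge regression. The bound holds in expectation, for any bounded input density.

**A variance bound for all bandwidths.** Section 4 shows that the variance is always at least of order $\min(1,nh^d)$.

**The exact criterion and the tuned rate.** Section 5 combines the two bounds. It answers Q1 for all kernels in our class, and Q2 for power-law tails. Table 1 gives the outcome for one family.

| Tail exponent | Risk at the best bandwidth |
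|---|---|
| $\beta>d$ | bounded away from zero |
| $\beta=d$ | tends to zero |
| $d/2<\beta<d$ | $\asymp n^{-2sq/(2s+qd)}$, with $q=(d-\beta)/\beta$ |
| $\beta=d/2$ | minimax up to a logarithm |
| $0<\beta<d/2$ | $\asymp n^{-2s/(2s+d)}$, the minimax rate |

*Table 1: Interpolation with $\psi(x)=(1+|x|^2)^{-\beta/2}$. Rates are for Sobolev smoothness $0<s\le(d-\beta)/2$.*

### 1.2 Related work

**Inconsistency in fixed dimension.** Under random design and a tuned bandwidth, [14] treats the Laplace kernel in odd dimensions, and [4, 6] treat Sobolev kernels of order between $d/2$ and $3d/4$. These works also allow data-dependent bandwidths, which we do not. Our negative result covers Matérn kernels of every order and some analytic kernels. For fixed kernels, [7] rules out polynomial rates under spectral conditions, and [6] proves inconsistency in expectation for Sobolev dot-product kernels on spheres.

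**Consistent interpolation.** Local averaging with singular weights can interpolate and be consistent [5], and even minimax optimal [3]. Infinite-depth neural kernels can reduce to such rules in classification [13]. The closest work to ours is [6], with a related proposal in [2]. It adds a narrow Laplace kernel to a smooth kernel and tunes both the height and the width of the spike. This gives minimax rates up to logarithms for every Sobolev order. Our rates cover a bounded range of orders. They use one unmodified standard kernel, tune one parameter, and lose no logarithm.

**Techniques.** The leave-one-out identities are classical [15], and exchangeability is used for ridge regression in [10]. Our lower bound compares two interpolation problems whose eigendirections are weighted differently. Such weighted interpolators are analyzed in the proportional limit in [16, 19]. The comparison uses the regularized Christoffel function [12] and a Jensen argument in the style of [11].

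## 2 Problem Setup

### 2.1 Data generation

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim\mu$ on $\mathbb R^d$ and $y_i=f^*(x_i)+\varepsilon_i$. Unless stated otherwise, $d\ge3$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**Assumption 1 (Bounded density).** The law $\mu$ has a density $p\le p_{\max}$, and $f^*\in L^2(\mu)$. The noise satisfies $\mathbb E[\varepsilon_i\mid x_i]=0$ and $\mathbb E[\varepsilon_i^2\mid x_i]\le\sigma^2$.

The next assumption is used only for lower bounds.

**Assumption 2 (Nondegeneracy).** The support of $\mu$ is bounded, and $p\ge p_{\min}>0$ on some ball $B(x_0,2r_0)$. The noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. We write $B_0=B(x_0,r_0)$.

### 2.2 Kernels and training

We use the Fourier convention $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$. The *spectral density* $S=\tilde\psi$ is a probability density, so $\psi(0)=1$. The kernel $k_h(x,x')=\psi((x-x')/h)$ has a reproducing kernel Hilbert space $\mathcal H=\mathcal H_h$ with norm
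$$\|f\|_{\mathcal H}^2=\int\frac{|\tilde f(\omega)|^2}{h^dS(h\omega)}\,d\omega .$$
By Cauchy–Schwarz, $\|\tilde f\|_{L^1}\le\|f\|_{\mathcal H}$.

**Assumption 3 (Regular spectral tail).** The density $S(\omega)=S(|\omega|)$ is radial, positive and nonincreasing. There are $\nu>0$ and $C_0\ge1$ such that
$$C_0^{-1}e^{-C_0(r'-r)}\le\frac{S(r')}{S(r)}\le C_0\Big(\frac r{r'}\Big)^{d+\nu}\qquad\text{for }1\le r\le r'.\tag{2.1}$$

**Example 1.** Matérn kernels, including the Laplace kernel, have $S(r)\propto(1+r^2)^{-(d+\nu)/2}$. The rational quadratic kernels $\psi_\beta(x)=(1+|x|^2)^{-\beta/2}$, $\beta>0$, include the inverse multiquadric ($\beta=1$) and Cauchy ($\beta=2$) kernels. They are mixtures of Gaussians, with $S(r)\propto r^{(\beta-d)/2}\mathsf K_{(d-\beta)/2}(r)$, where $\mathsf K$ is the modified Bessel function [18]. Thus $S(r)\asymp r^{(\beta-d-1)/2}e^{-r}$ for $r\ge1$. Near zero, $S(r)$ is of order $r^{-(d-\beta)}$, $\log(1/r)$ or $1$ when $\beta<d$, $\beta=d$ or $\beta>d$, respectively. Both families satisfy Assumption 3.

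**Observation 1.** If $\psi\ge0$, then $S$ is unbounded if and only if $\int\psi=\infty$.

Indeed, $\int\psi(x)e^{-t|x|^2/2}dx=(2\pi)^d\,\mathbb E S(\sqrt tZ)$ for a standard Gaussian vector $Z$. Let $t\downarrow0$ and use monotone convergence on both sides.

**Definition 1 (Interpolant and risk).** Let $Ly$ be the function of least $\mathcal H$-norm that takes the value $y_i$ at each $x_i$. Set $\hat f=Ly$ and $\mathcal R=\|\hat f-f^*\|_\mu^2$.

Since $S>0$, the Gram matrix $K$ is almost surely invertible, and $\|Ly\|_{\mathcal H}^2=y^\top K^{-1}y$. Let $\hat f_0$ interpolate the noiseless labels. Regard $L$ as a map into $L^2(\mu)$, and put $V=\mathbb E\operatorname{tr}(L^*L)$. Then
$$\mathbb E\mathcal R\le\mathbb E\|\hat f_0-f^*\|_\mu^2+\sigma^2V,\tag{2.2}$$
with equality under Assumption 2.

Throughout, $\rho=nh^d$. Positive constants $c,C$ may change between lines. They do not depend on $n$ or $h$ unless we say so.

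## 3 Small Bandwidths and Self-Regularization

The variance at small bandwidths is controlled by
$$\Gamma(\rho)=\int S(\omega)\min\{1,\rho S(\omega)\}\,d\omega .$$
By dominated convergence, $\Gamma(\rho)\to0$ as $\rho\to0$.

**Theorem 1 (Oracle inequality).** *Suppose Assumptions 1 and 3 hold. There are $\rho_0\in(0,1]$ and $C$, depending only on $\psi,d,p_{\max}$, such that for $\rho\le\rho_0$,*
$$\mathbb E\mathcal R\le C\inf_{g\in\mathcal H}\Big\{\|f^*-g\|_\mu^2+\frac{\|g\|_{\mathcal H}^2}{n}\Big\}+C\sigma^2\,\Gamma(\rho).\tag{3.1}$$
*Moreover,*
$$\mathbb E\|\hat f\|_{\mathcal H}^2\le Cn\,\mathbb Ey_1^2.\tag{3.2}$$

**The role of the tail.** The penalty in (3.1) equals $\int|\tilde g|^2/(\rho S(h\omega))$. A frequency $\omega$ is therefore learned once $\rho S(h\omega)\gg1$, while the variance is small once $\rho\ll1$. Both conditions can hold only if $S$ is unbounded.

**The difficulty.** The condition $\rho\ll1$ does not separate the samples. There can be order $n\rho$ pairs closer than $h$, and they make $K$ nearly singular. Near the threshold of integrability, we cannot shrink $h$ enough to remove them. Appendix A bounds $K^{-1}$ by a random diagonal matrix with bounded mean. It then controls crowded points by a recursion on the sample size.

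## 4 Variance at an Arbitrary Bandwidth

For $t>0$, consider the equivalent norm
$$\|f\|_{(t)}^2=\|f\|_{\mathcal H}^2+t\|f\|_\mu^2,\qquad v_t(x)=\sup\{f(x)^2:\|f\|_{(t)}\le1\}.$$
This norm replaces each kernel eigenvalue $\lambda$ by $\lambda/(1+t\lambda)$, and $v_t$ is the diagonal of the reweighted kernel. For a positive semidefinite matrix $M$, let $\Phi(M)=\operatorname{tr}M(I+M)^{-1}$.

**Lemma 1 (Reweighting).** *For all $t>0$ and $\kappa\ge1$,*
$$\frac1n\,\mathbb E\,\Phi(\kappa nL^*L)\ge\int\Big[\frac1{1+tv_{\kappa t}(x)/n}-\frac1{1+tv_t(x)/n}\Big]d\mu(x).$$

The integrand is nonnegative, so it suffices to bound it on $B_0$. A dilation argument does this without estimating any eigenvalues.

**Theorem 2 (Variance lower bound).** *Suppose Assumptions 1–3 hold, and let $\bar\rho=\min(1,\rho)$. There is $c>0$, depending only on $\psi$ and $\mu$, such that for all $n$, $h$ and $f^*$,*
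$$V\ge c\bar\rho\qquad\text{and}\qquad\mathbb P(\mathcal R\le c\sigma^2\bar\rho)\le2e^{-cn\bar\rho^2}.$$

The proofs are in Appendix B. They use neither $d\ge3$ nor the left inequality in (2.1).

## 5 The Criterion for Consistency and the Tuned Rate

**Theorem 3 (Dichotomy).** *Suppose Assumption 3 holds.*

1. *Let $S$ be unbounded. Set $\rho_n=S(n^{-1/(2d)})^{-1/2}$ and $h_n=(\rho_n/n)^{1/d}$. Then $\mathbb E\mathcal R\to0$ for every data distribution satisfying Assumption 1.*
2. *Let $S$ be bounded, let Assumptions 1 and 2 hold, and let $\|f^*\|_\mu>0$. For every $\delta>0$ there is $c>0$ such that*
$$\limsup_{n\to\infty}\ \sup_{h>0}\ \mathbb P(\mathcal R\le c)\le\delta .$$
*Hence no bandwidth sequence is consistent, even in probability.*

Let $\mathcal F_s$ be the unit ball of the Sobolev space $H^s(\mathbb R^d)$.

**Theorem 4 (Tuned rate).** *Suppose Assumptions 1–3 hold and $S(r)\asymp r^{-(d-\beta)}$ on $(0,1]$, where $0<\beta<d$. Let $0<s\le(d-\beta)/2$ and $q=\min\{1,(d-\beta)/\beta\}$. If $\beta\ne d/2$, then as $n\to\infty$,*
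$$\inf_{h>0}\ \sup_{f^*\in\mathcal F_s}\mathbb E\mathcal R\asymp n^{-2sq/(2s+qd)}.$$
*The rate is attained at $h=(W^{d-\beta}/n)^{1/\beta}$ with $W=n^{q/(2s+qd)}$. If $\beta=d/2$, the left side is $O((\log n/n)^{2s/(2s+d)})$. The upper bounds do not need Assumption 2.*

**Example 2.** For the inverse multiquadric kernel and $s=1$, the choice $h=n^{-3/(d+2)}$ gives risk $O(n^{-2/(d+2)})$ in every dimension $d\ge3$. This covers Lipschitz targets on a bounded support. The Cauchy kernel is consistent for $d\ge3$. It is minimax optimal for $d\ge5$ and $s\le(d-2)/2$. For $d=3$ and $s\le1/2$, its best rate is the slower $n^{-2s/(4s+3)}$.

**Remark 1.** The condition $d\ge3$ cannot be dropped from Theorem 3(1). For $d\le2$ and $\psi=\psi_\beta$, under Assumptions 1 and 2, the expected risk is infinite for every $h$ and every $n\ge2$.

Appendix C proves both theorems and the remark.

## 6 Conclusion

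Within our kernel class, the low-frequency end of the spectrum decides whether tuning the bandwidth can make interpolation consistent. For nonnegative kernels the threshold is integrability. For the rational quadratic family, square integrability is a second threshold, which separates minimax rates from slower ones.

We have not settled consistency in probability for $d\le2$, or the best rate for $s>(d-\beta)/2$. Kernels with superexponential spectral decay, such as the Gaussian, are covered only by Theorem 2.

## Appendix A. Analysis of small bandwidths

Divide the inputs by $h$. This preserves Gram matrices, $\mathcal H$-norms and risks. We may therefore take bandwidth one and an input density at most $p_{\max}\rho/n$, where $\rho\le1$. In this appendix, $\|f\|$ means $\|f\|_{\mathcal H}$.

### A.1 Leave-one-out identities

Consider $N\le n+1$ i.i.d. pairs with square-integrable labels. Let $Q=K^{-1}$ and $\mathcal E=y^\top Qy$. Let $e_i$ be the residual at $x_i$ of the interpolant of the other pairs. Let $\delta_i$ be the decrease in $\mathcal E$ when pair $i$ is deleted. Block inversion gives
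$$e_i=\frac{(Qy)_i}{Q_{ii}},\qquad\delta_i=Q_{ii}e_i^2 .$$
Thus $\delta_i$ is also the least squared norm of a function that equals $e_i$ at $x_i$ and vanishes at the other inputs. Since $Q_{ii}\ge1/K_{ii}=1$,
$$e_i^2\le\delta_i\le(Qy)_i^2.\tag{A.1}$$

Call $x_i$ *isolated* if, for every integer $m\ge1$, fewer than $m$ other inputs lie within distance $m^{1/d}$ of it. Otherwise call it *crowded*. Let $J$ be the coordinate projection onto the isolated indices.

For distinct $u,v\in\mathbb R^d$ and $z\in\mathbb C^d$, define
$$b_{u,v}(z)=1-e^{-(z-v)\cdot(z-v)}\Big(1+\frac{(z-v)\cdot(v-u)}{|v-u|^2}\Big),$$
where the dot product is bilinear. This function is entire, with $b_{u,v}(u)=1$ and $b_{u,v}(v)=0$.

### A.2 A diagonal bound on the inverse Gram matrix

**Lemma 2.** *There are a constant $C_1\ge1$ and functions $\zeta_i\ge0$ of the inputs such that*
$$Q\preceq C_1\operatorname{diag}(1+\zeta_i),\qquad\mathbb E[\zeta_i\mid x_i]\le C\rho,$$
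*and $\zeta_i\le C$ whenever $x_i$ is isolated. In particular, $\|JQ^{1/2}\|_{\rm op}^2=\|JQJ\|_{\rm op}\le C$.*

**Proof.** Consider the tube $z=x+i\eta$, $|\eta|_\infty\le C_0$. Let $g$ be entire, real on $\mathbb R^d$, and rapidly decreasing in $x$ uniformly on the tube. Shifting contours shows that $g(\cdot+i\eta)$ has transform $\tilde g(\omega)e^{-\omega\cdot\eta}$. Assumption 3 gives $S(\omega)\ge ce^{-C_0|\omega|}$. Summing Parseval's identity over $\eta\in\{\pm C_0\}^d$ therefore yields
$$\|g\|^2\le C\int\sup_{|\eta|_\infty\le C_0}|g(x+i\eta)|^2\,dx.\tag{A.2}$$

Let $w(z)=\exp\sum_l(1-\cosh(z_l/C_0))$. Let $\bar w$ be the probability density proportional to $\exp(-\frac12\sum_l\cosh(x_l/C_0))$. Since $\cos1>1/2$, on the tube we have
$$|w(z)|\le C\bar w(x),\qquad|b_{u,v}(z)|\le1+Ce^{-|x-v|^2/2}(1+|u-v|^{-1}).$$

For any $y\in\mathbb R^N$, the function
$$g(z)=\sum_iy_i\,w(z-x_i)\prod_{j\ne i}b_{x_i,x_j}(z)$$
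interpolates $y$. Cauchy–Schwarz gives
$$|g(z)|^2\le C\Big(\sum_j\bar w(x-x_j)\Big)\sum_iy_i^2\,\bar w(x-x_i)\prod_{j\ne i}|b_{x_i,x_j}(z)|^2 .$$
For each $i$, the first sum is at most $C\prod_{j\ne i}(1+e^{-|x-x_j|^2/2})$. Hence
$$|g(z)|^2\le C\sum_iy_i^2\,\bar w(x-x_i)\prod_{j\ne i}(1+a_{ij}(x)),$$
where $a_{ij}(x)=Ce^{-|x-x_j|^2/2}(1+|x_i-x_j|^{-2})$. Define
$$1+\zeta_i=\int\bar w(x-x_i)\prod_{j\ne i}(1+a_{ij}(x))\,dx .$$
The matrix inequality follows from $y^\top Qy\le\|g\|^2$ and (A.2).

Since $d\ge3$, the function $|u|^{-2}$ is locally integrable. So $\mathbb E[a_{ij}(x)\mid x_i]\le C\rho/n$, uniformly in $x$. The product has at most $n$ factors, which are independent given $x_i$. Therefore $\mathbb E[1+\zeta_i\mid x_i]\le e^{C\rho}$, which proves the second claim.

Suppose $x_i$ is isolated. Its $m$-th nearest neighbor is then farther than $m^{1/d}\ge1$. At most $(2|x-x_i|)^d$ other inputs lie within $2|x-x_i|$ of $x_i$. Every remaining input satisfies $|x-x_j|\ge|x_i-x_j|/2$. It follows that
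$$\sum_{j\ne i}a_{ij}(x)\le C|x-x_i|^d+C\sum_{m\ge1}e^{-m^{2/d}/8}\le C(1+|x-x_i|^d).$$
Thus $1+\zeta_i\le\int\bar w(x)e^{C(1+|x|^d)}dx$. This integral is finite because $\bar w$ decays doubly exponentially. ∎

### A.3 Crowded points

**Lemma 3.** *For $f\in\mathcal H$, we have $\|b_{u,v}f\|\le M(u-v)\|f\|$, where $M(x)=C(1+|x|^{-1})$.*

**Proof.** Put $g=1-b_{u,v}$. Then $|\tilde g(\omega)|\le C(1+|u-v|^{-1})e^{-|\omega|^2/8}$. Let $\bar S(\omega)=S(\max\{1,|\omega|\})$. Assumption 3 gives
$$S(\omega)\ge\bar S(\omega)\ge C_0^{-1}e^{-C_0|\omega-\xi|}\bar S(\xi),\qquad\bar S^{-1/2}\le S^{-1/2}+C .$$
Consequently,
$$\frac{|\tilde g*\tilde f|}{\sqrt S}\le C\big(|\tilde g|e^{C_0|\cdot|/2}\big)*\Big(\frac{|\tilde f|}{\sqrt S}+|\tilde f|\Big).$$
The first factor has $L^1$ and $L^2$ norms at most $C(1+|u-v|^{-1})$. Also $\|\tilde f/\sqrt S\|_{L^2}=\|f\|$ and $\|\tilde f\|_{L^1}\le\|f\|$. Young's inequality bounds $\|gf\|$, and the triangle inequality finishes the proof. ∎

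**Lemma 4.** *If $\rho$ is below a constant $\rho_0$, then in a sample of size $n+1$,*
$$\mathbb Ee_1^2\le\frac{C\,\mathbb E\mathcal E}{n+1},\qquad\mathbb E[e_1^2;\ x_1\text{ crowded}]\le\frac{C\rho\,\mathbb E\mathcal E}{n+1}.$$

**Proof.** Let $D_N=\mathbb E\delta_1$ in a sample of size $N\le n+1$. Let $\bar{\mathcal E}=\mathbb E\mathcal E$ at size $n+1$, which is finite by Lemma 2. Adding data cannot decrease $\mathcal E$.

*Isolated points.* By (A.1) and Lemma 2, the sum of $\delta_i$ over isolated points is at most $|JQy|^2\le C_2\mathcal E$. Exchangeability gives
$$\mathbb E[\delta_1;\ x_1\text{ isolated}]\le C_2\bar{\mathcal E}/N.\tag{A.3}$$

*Crowded points.* If $x_1$ is crowded, there are $m\ge1$ and a set $A\ni1$ of $m+1$ indices whose inputs have pairwise distances at most $2m^{1/d}$.

Fix any set $A\ni1$ of size $m+1$. Let $f_A$ be the minimum-norm interpolant of the pairs outside $A$, with $f_A=0$ if there are none. For $j\in A$, let $u_j$ have least norm among functions that equal $y_j-f_A(x_j)$ at $x_j$ and vanish at the inputs outside $A$. Then $\|u_j\|^2$ is the increment $\delta_j$ in the sample $A^c\cup\{j\}$. So $\mathbb E\|u_j\|^2=D_{N-m}$, and $u_j$ does not depend on the other pairs in $A$. Put
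$$u=\sum_{j\in A}u_j\prod_{l\in A\setminus\{j\}}b_{x_j,x_l}.$$

The function $f_A+u$ interpolates all the data. Since $u$ vanishes at the inputs outside $A$, it is orthogonal to $f_A$. Lemma 3 now gives
$$\delta_1\le\mathcal E-\|f_A\|^2\le\|u\|^2\le(m+1)\sum_{j\in A}\|u_j\|^2\prod_{l\in A\setminus\{j\}}M(x_j-x_l)^2 .$$

Multiply by the indicator that the inputs in $A$ have diameter at most $2m^{1/d}$. In term $j$, integrate over the $m$ inputs $x_l$. Each contributes a factor of at most
$$\frac{p_{\max}\rho}{n}\int_{|x|\le2m^{1/d}}M(x)^2\,dx\le\frac{C\rho m}{n}.$$
There are at most $n^m/m!$ choices of $A$, and $(m+1)^2m^m/m!\le(4e)^m$. Summing over $A$ and $m$ yields
$$\mathbb E[\delta_1;\ x_1\text{ crowded}]\le\sum_{m=1}^{N-1}(C_3\rho)^mD_{N-m}.\tag{A.4}$$

*Recursion.* Choose $\rho_0\le1$ so that $\sum_{m\ge1}(m+1)(C_3\rho_0)^m\le1/2$. Note that $1/(N-m)\le(m+1)/N$ for $m<N$. Induction using (A.3) and (A.4) gives $D_N\le2C_2\bar{\mathcal E}/N$. Substituting this into (A.4) bounds its right side by $C\rho\bar{\mathcal E}/N$. Both claims follow from $e_1^2\le\delta_1$. ∎

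### A.4 Proof of Theorem 1

Lemma 2 with $N=n$ gives (3.2), since $\mathbb E[\zeta_i\mid x_i,y_i]\le C$. For (3.1), take $N=n+1$ and regard $x_1$ as the test point. We bound the two terms in (2.2).

**Bias.** Use the labels $f^*(x_i)$. For every $g\in\mathcal H$, Lemma 2 gives
$$\mathcal E\le2\|g\|^2+2C_1\sum_i(1+\zeta_i)(f^*(x_i)-g(x_i))^2 .$$
By Lemma 4,
$$\mathbb E\|\hat f_0-f^*\|_\mu^2=\mathbb Ee_1^2\le C\big(\|g\|^2/n+\|f^*-g\|_\mu^2\big).$$

**Variance at crowded points.** The formula for $e_1$ shows that $V=\mathbb E\sum_{j\ne1}Q_{1j}^2/Q_{11}^2$. Use independent random signs as labels. Given the inputs, $e_1^2$ has mean $1+\sum_{j\ne1}Q_{1j}^2/Q_{11}^2$. Also $\mathbb E\mathcal E=\mathbb E\operatorname{tr}Q\le CN$. By Lemma 4, crowded test points contribute at most $C\rho$ to $V$. Exchangeability and $Q_{ii}\ge1$ then give
$$V\le C\rho+N^{-1}\mathbb E\|J(Q-I)\|_F^2.\tag{A.5}$$

**Large eigenvalues of $Q$.** Let $P$ project onto the eigenvectors of $Q$ with eigenvalue above $2C_1$. By Lemma 2,
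$$\operatorname{tr}(QP)\le2\operatorname{tr}((Q-C_1I)P)\le2C_1\sum_i\zeta_i .$$
Since $(Q-I)^2P\preceq Q^2P$, we get
$$\|J(Q-I)P\|_F^2\le\|JQP\|_F^2\le\|JQ^{1/2}\|_{\rm op}^2\operatorname{tr}(QP).$$
The expectation of this quantity is at most $CN\rho$.

**Remaining eigenvalues.** Let $T$ be $K-I$ with its eigenvalues clipped to $[-1,1]$. If $\lambda^{-1}\le2C_1$, then $|\lambda^{-1}-1|\le2C_1\min\{1,|\lambda-1|\}$. Hence
$$\|J(Q-I)(I-P)\|_F\le2C_1\|T\|_F .$$

Write $K-I=K_0+R$, where $K_0\succeq0$ is the Gram matrix for the spectral density $S\mathbf 1\{\rho S>1\}$. Then
$$\|T\|_F^2\le\operatorname{tr}(T(K-I))\le\operatorname{tr}K_0+\|T\|_F\|R\|_F,$$
so $\|T\|_F^2\le2\operatorname{tr}K_0+\|R\|_F^2$.

Let $m_0=\int_{\rho S>1}S\le1$. Then $\operatorname{tr}K_0=Nm_0$ and $R_{ii}=-m_0$. For $i\ne j$, the density bound and Parseval's identity give $\mathbb ER_{ij}^2\le C(\rho/n)\int_{\rho S\le1}S^2$. Therefore
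$$N^{-1}\mathbb E\|T\|_F^2\le3m_0+C\rho\int_{\rho S\le1}S^2\le C\,\Gamma(\rho).$$
By (A.5), $V\le C(\rho+\Gamma(\rho))$. Finally, $\Gamma(\rho)\ge\rho\,\Gamma(1)$ for $\rho\le1$. ∎

## Appendix B. Analysis of the variance lower bound

We return to the original scale of the inputs.

### B.1 Proof of Lemma 1

Let $K_t$ be the Gram matrix for the norm $\|\cdot\|_{(t)}$. Since $Ly$ interpolates $y$,
$$y^\top K_{\kappa t}^{-1}y\le\|Ly\|_{(\kappa t)}^2=y^\top K^{-1}y+\kappa t\|Ly\|_\mu^2 .$$
With $\lambda=n/t$, this reads $\lambda K_{\kappa t}^{-1}\preceq\lambda K^{-1}+\kappa nL^*L$.

The functional $\Phi$ is increasing. It is also subadditive, because
$$\Phi(A+B)=\operatorname{tr}A(I+A+B)^{-1}+\operatorname{tr}B(I+A+B)^{-1}\le\Phi(A)+\Phi(B).$$
Therefore
$$\Phi(\kappa nL^*L)\ge\operatorname{tr}(I+K_{\kappa t}/\lambda)^{-1}-\operatorname{tr}(I+K/\lambda)^{-1}.$$
Since $(A^{-1})_{ii}\ge1/A_{ii}$, the first trace is at least $\sum_i(1+v_{\kappa t}(x_i)/\lambda)^{-1}$.

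For the second trace, the optimal value of ridge regression gives
$$[(I+K/\lambda)^{-1}]_{11}=\min_f\Big\{\lambda\|f\|_{\mathcal H}^2+(f(x_1)-1)^2+\sum_{j>1}f(x_j)^2\Big\}.$$
Restrict $f$ to depend only on $x_1$, and average over the other inputs. The conditional mean is at most
$$\min_f\big\{\lambda\|f\|_{(t)}^2+(f(x_1)-1)^2\big\}=(1+v_t(x_1)/\lambda)^{-1}.$$
Summing over the diagonal and taking expectations proves the lemma. ∎

### B.2 Dilation

Let $\pi_0$ be the uniform density on the unit ball, and let $\chi$ have transform $\pi_0$. Then $\chi$ is real, $|\chi|\le1$ and $\chi(0)=1$. Write $\|\cdot\|$ for the $\mathcal H$-norm at bandwidth one.

**Lemma 5.** *For all large $a$ and all $f$ of finite norm,*
$$\|\chi\,f(\cdot/a)\|\le\|\chi\|\,|f(0)|+\tfrac14\|f\|.$$

**Proof.** Let $\|f\|=1$ and $a\ge2$. The transform of $\chi\cdot(f(\cdot/a)-f(0))$ is
$$\int\tilde f(\xi)\,[\pi_0(\omega-\xi/a)-\pi_0(\omega)]\,d\xi .$$
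We split it into three parts and show that each has norm $o(1)$ as $a\to\infty$, uniformly in $f$.

The part from $|\xi|\le2a$ is supported in $|\omega|\le3$. By Minkowski's inequality and Cauchy–Schwarz, its squared norm is at most
$$S(3)^{-1}\int S(\xi)\,\|\pi_0(\cdot-\xi/a)-\pi_0\|_{L^2}^2\,d\xi .$$
This tends to zero by dominated convergence.

The part $-\pi_0\int_{|\xi|>2a}\tilde f$ has squared norm at most $\|\chi\|^2\int_{|\xi|>2a}S$, which also tends to zero.

The last part is $H(\omega)=\int_{|\xi|>2a}\tilde f(\xi)\pi_0(\omega-\xi/a)\,d\xi$. Cauchy–Schwarz gives
$$|H(\omega)|^2\le a^d\int_{|\xi|>2a}|\tilde f(\xi)|^2\pi_0(\omega-\xi/a)\,d\xi .$$
Where the integrand is nonzero, $1\le|\omega|\le2|\xi|/a\le|\xi|$. There, (2.1) gives $1/S(\omega)\le C_0(2/a)^{d+\nu}/S(\xi)$. Thus $\int|H|^2/S\le Ca^{-\nu}$. ∎

### B.3 Proof of Theorem 2

Fix $a$ as in Lemma 5, with $a\ge\operatorname{diam}(\operatorname{supp}\mu)/r_0$. Set
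$$\kappa=16a^dp_{\max}/p_{\min},\qquad m(t)=\inf_{x\in B_0}v_t(x)\le1 .$$

**Step 1: comparing two weights.** For $x,x'\in B_0$ and $f\in\mathcal H$, put
$$g(z)=\chi\Big(\frac{z-x'}h\Big)\,f\Big(x+\frac{z-x'}a\Big).$$
Then $g(x')=f(x)$. After translation and rescaling, Lemma 5 gives $\|g\|_{\mathcal H}\le\|\chi\||f(x)|+\frac14\|f\|_{\mathcal H}$.

For $z$ in the support of $\mu$, the argument of $f$ lies in $B(x_0,2r_0)$. Changing variables gives $\|g\|_\mu^2\le(\kappa/16)\|f\|_\mu^2$. Hence
$$|f(x)|\le\sqrt{v_t(x')}\,\|g\|_{(t)}\le\sqrt{v_t(x')}\,\big(\|\chi\||f(x)|+\tfrac14\|f\|_{(\kappa t)}\big).$$
Taking the infimum over $x'$ shows that
$$m(t)\le(2\|\chi\|)^{-2}\quad\Longrightarrow\quad v_{\kappa t}\le m(t)/4\ \text{ on }B_0.\tag{B.1}$$

**Step 2: checking the premise.** For all $z$,
$$|f(x_0)|\le|f(z)|+\|f\|_{\mathcal H}\sqrt{2-2\psi((z-x_0)/h)} .$$
Average under $\mu$ over the ball of radius $\tau\min(1,h)$ about $x_0$, where $\tau\le r_0$. Cauchy–Schwarz gives
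$$v_t(x_0)\le\sup_{|u|\le\tau}(2-2\psi(u))+\frac{C}{t\tau^d\min(1,h)^d}.$$
Choose $\tau$ small. There is then a constant $T_0\ge1$ such that the premise of (B.1) holds whenever $t\min(1,h)^d\ge T_0$.

**Step 3: choosing $t$.** The function $tm(t)$ is continuous, since $v_t/b\le v_{bt}\le v_t$ for $b\ge1$. It tends to zero as $t\to0$. Testing with $\chi((\cdot-x)/r)$ shows that
$$\liminf_{t\to\infty}tm(t)\ge(p_{\max}r^d\|\chi\|_{L^2}^2)^{-1}$$
for every $r>0$, so $tm(t)\to\infty$.

We can therefore choose $t$ with $tm(t)=\alpha n$, where $\alpha=T_0/\bar\rho\ge1$. Then $t\ge\alpha n$, so $t\min(1,h)^d\ge T_0$. On $B_0$ we have $tv_t/n\ge\alpha$, and (B.1) gives $tv_{\kappa t}/n\le\alpha/4$. By Lemma 1, the variable $Y=\Phi(\kappa nL^*L)$ satisfies
$$\frac{\mathbb EY}n\ge\mu(B_0)\Big(\frac1{1+\alpha/4}-\frac1{1+\alpha}\Big)\ge\frac{3\mu(B_0)}{10\alpha}=:c_1\bar\rho .$$
Since $\Phi(M)\le\operatorname{tr}M$, this gives $V\ge c_1\bar\rho/\kappa$.

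**Step 4: concentration.** The map $L$ differs by rank at most one from the interpolation map that ignores sample $i$. A rank-one change alters the number of singular values above any level by at most one. The variable $Y$ sums an increasing $[0,1]$-valued function of these singular values. So replacing one input changes $Y$ by at most $2$, and McDiarmid's inequality gives
$$\mathbb P(Y\le c_1n\bar\rho/2)\le e^{-c_1^2n\bar\rho^2/8}.$$

Condition on the inputs. Let $s_j$ be the nonzero singular values of $L$, and put $w_j=\kappa ns_j^2/(1+\kappa ns_j^2)$, so that $\sum_jw_j=Y$. The singular value decomposition gives
$$\mathcal R\ge\frac{\sigma^2U}{\kappa n},\qquad U=\sum_jw_j(Z_j-a_j)^2,$$
with independent standard Gaussians $Z_j$ and fixed numbers $a_j$. Since $w_j\in[0,1]$,
$$\mathbb Ee^{-U/2}\le\prod_j(1+w_j)^{-1/2}\le2^{-Y/2}.$$
Markov's inequality gives $\mathbb P(U\le Y/2)\le e^{-Y/11}$. Combining the two probability bounds proves the theorem. ∎

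## Appendix C. Proofs of the criterion and the rates

### C.1 Proof of Theorem 3

**Unbounded $S$.** Here $\rho_n\to0$, so Theorem 1 applies for large $n$, and $\Gamma(\rho_n)\to0$. Since $p$ is bounded, band-limited functions in $L^2(\mathbb R^d)$ are dense in $L^2(\mu)$. Let $g$ be such a function, with $\tilde g$ supported in $|\omega|\le W$. For large $n$, we have $h_nW\le n^{-1/(2d)}$, and so
$$\frac{\|g\|_{\mathcal H}^2}n\le\frac{\|\tilde g\|_{L^2}^2}{\rho_nS(n^{-1/(2d)})}=\rho_n\|\tilde g\|_{L^2}^2\to0 .$$
Thus $\limsup\mathbb E\mathcal R\le C\|f^*-g\|_\mu^2$, which can be made arbitrarily small.

**Bounded $S$.** Parseval's identity gives $\|f\|_\mu^2\le Ch^d\|f\|_{\mathcal H}^2$. By (3.2), for $\rho\le\rho_0$,
$$\mathbb E\|\hat f\|_\mu^2\le C\rho\,(\|f^*\|_\mu^2+\sigma^2).$$
Choose $\rho_1\le\rho_0$ small enough, depending on $\delta$. For $\rho\le\rho_1$, Markov's inequality gives $\|\hat f\|_\mu\le\|f^*\|_\mu/2$ with probability at least $1-\delta$. On that event, $\mathcal R\ge\|f^*\|_\mu^2/4$.

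For $\rho>\rho_1$, Theorem 2 gives $\mathcal R>c\sigma^2\rho_1$ with probability at least $1-2e^{-cn\rho_1^2}$. ∎

### C.2 Proof of Theorem 4

Put $\gamma=d-\beta$, and parameterize the bandwidth by $W=(nh^\beta)^{1/\gamma}$. Then
$$\rho=(hW)^\gamma=(W^d/n)^{\gamma/\beta}.$$

**Upper bound.** Suppose $\rho\le\rho_0$. Let $g$ keep the frequencies of $f^*$ with $|\omega|\le W$. For these frequencies, $h|\omega|\le1$. Since $2s\le\gamma$,
$$\rho S(h\omega)\ge c(W/|\omega|)^\gamma\ge c(W/|\omega|)^{2s}.$$
Both $\|g\|_{\mathcal H}^2/n$ and $\|f^*-g\|_\mu^2$ are therefore at most $CW^{-2s}$.

Splitting the integral for $\Gamma$ at the radii $\rho^{1/\gamma}$ and $1$ gives
$$\Gamma(\rho)\le C\rho^{\beta/\gamma}+C\rho\int_{\rho^{1/\gamma}}^1r^{d-1-2\gamma}\,dr+C\rho .$$
If $\beta\ne d/2$, this is at most $C(\rho^{\beta/\gamma}+\rho)\le C(W^d/n)^q$, and we take $W=n^{q/(2s+qd)}$. If $\beta=d/2$, it is at most $C\rho\log(e/\rho)$, and we take $W=(n/\log n)^{1/(2s+d)}$. In both cases $\rho\to0$, and Theorem 1 gives the stated bound.

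**Lower bound for $\beta<d/2$.** Under Assumptions 1 and 2, every estimator has worst-case expected risk at least $cn^{-2s/(2s+d)}$ over $\mathcal F_s$. This is the classical minimax bound, obtained from disjoint bumps in $B_0$ [17, Chapter 2].

**Lower bound for $\beta>d/2$.** If $\rho>\rho_0$, Theorem 2 bounds the expected risk below by a constant. Suppose $\rho\le\rho_0$.

Fix a nonzero smooth $\varphi$ supported in $B(0,r_0)$. For $\Omega\ge1$, take $f^*$ proportional to $\varphi(\Omega(\cdot-x_0))$, with unit $H^s$ norm. Then
$$A:=\|f^*\|_{L^2}^2\ge c\,\Omega^{-2s}.$$
We have $S(r)\le Cr^{-\gamma}$ for all $r>0$, and $\gamma<d$. Scaling therefore gives
$$\int h^dS(h\omega)|\tilde f^*(\omega)|^2\,d\omega\le Ch^\beta\Omega^{-\gamma}A .$$
Apply Cauchy–Schwarz in frequency, and then (3.2) with noiseless labels:
$$\mathbb E\Big(\int\hat f_0f^*\,dx\Big)^2\le C\,nA\cdot h^\beta\Omega^{-\gamma}A=C(W/\Omega)^\gamma A^2 .$$

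Choose $\Omega=C'\max(1,W)$, with $C'$ large enough that this is at most $A^2/4$. Since $f^*$ is supported in $B_0$,
$$\frac{A^2}4\le\mathbb E\Big(\int(f^*-\hat f_0)f^*\,dx\Big)^2\le\frac A{p_{\min}}\,\mathbb E\|f^*-\hat f_0\|_\mu^2 .$$
Equality in (2.2) and Theorem 2 now give
$$\sup_{f^*\in\mathcal F_s}\mathbb E\mathcal R\ge c\max(1,W)^{-2s}+c(W^d/n)^q\ge c\,n^{-2sq/(2s+qd)}.\qquad∎$$

### C.3 Proof of Remark 1

Constants here may depend on $n$ and $h$. Confine $x_1,x_3,\dots,x_n$ to disjoint closed balls in $B_0$. Let $x_2=x_1+ru$, with $|u|=1$ and $0<r\le\tau$ for a small $\tau$.

The range of $L$ is spanned by the functions $k_h(x_j,\cdot)$ for $j\ne2$, together with $(k_h(x_2,\cdot)-k_h(x_1,\cdot))/r$. This last function extends continuously in $\mathcal H$ to $r=0$, where it becomes a directional derivative. The spanning functions remain linearly independent there, because $S>0$.

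The unit vectors in all these spans thus form a compact subset of $\mathcal H$. They are nonzero analytic functions, so their $L^2(\mu)$ norms are positive. By compactness, these norms are bounded below.

The interpolant of $(1,0,\dots,0)$ changes by $1$ between $x_1$ and $x_2$, so its $\mathcal H$-norm is at least $c/r$. The same bound follows for its $L^2(\mu)$ norm. Hence $V\ge c\int_0^\tau r^{d-3}\,dr$, which is infinite for $d\le2$. ∎
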